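# Sharp Corrections to the Block-Bootstrap Sup Score Test with Very Many Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dovì (2021) tests macroeconomic relations with $k$ instrumental variables (IVs) by comparing the largest score with a block-bootstrap critical value, assuming four moments and geometric moment contraction at rate $\rho$. I determine the factor by which this critical value must be multiplied under uniform versions of these assumptions, for levels $\alpha\le0.15$, when the block length $b_T$ and $\log k$ are small relative to the sample size $T$. For $k\ge T^3$ and $\rho\ge1/2$ the factor has order $\sqrt{1+\log k/b_T}$. This order is reached even with i.i.d. errors and predetermined IVs. For superpolynomial $k$ the constants are exact at both ends. With $b_T\ll\log k$ the factor is $\sqrt{\log k/(b_T\log(1/\rho))}$ divided by the two-sided normal critical value. With $b_T\gg\log k$ it is $\sqrt{2\pi}$, provided the bootstrap critical value diverges. The uncorrected test can reject a true hypothesis with probability tending to one.

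## 1 Introduction

Under Rational Expectations (RE), every predetermined series is a candidate IV for a New Keynesian Phillips Curve (NKPC). Dovì (2021) shows by simulation that choosing among these series can distort inference, and proposes to use all of them in a non-studentised Sup Score test. His Theorem 1 asserts size control with exponentially many IVs, dependent data and only four moments. This paper asks how much of that combination can be had.

Existing results do not settle the question. Bootstrap theory for maxima usually proceeds through a Gaussian approximation (Chernozhukov, Chetverikov and Kato, 2013; Zhang and Wu, 2017). With four moments, that approximation can fail once $k$ is a power of $T$ above one (Zhang and Wu, 2017; Kock and Preinerstorfer, 2023). A bootstrap critical value reacts to large observations, however, so it might remain conservative. Deng (2020) shows that slightly inflating a bootstrap critical value greatly widens its range of validity, but assumes independence and needs control of the largest entry of the data.

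Later time-series Sup Score tests change the procedure or the assumptions. Ding, Yang and Guo (2026) bootstrap a studentised statistic and assume sub-exponential scores when $k$ grows. They also describe Dovì's 2025 test, which uses self-normalisation and Bonferroni critical values. The results below concern the 2021 test and contradict neither of these.

The first contribution is an example in which RE holds and the scores are serially uncorrelated. Blocks would seem unnecessary there. Yet the critical value is too small by a factor of order $\sqrt{1+\log k/b_T}$ whenever $k\ge T^3$.

The second and main contribution is a matching upper bound under four moments and geometric contraction, for $\alpha\le0.15$ and $b_T+\log k=o(T)$. It compares the statistic with the critical value computed from the same sample, and uses no Gaussian approximation.

The third contribution is the exact factor for short and for long blocks when $k$ is superpolynomial. At this factor the worst-case rejection probability falls from one to zero. For long blocks, the upper bound requires a diverging critical value or a slowly growing floor.

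Several ideas are borrowed. Rare large observations underlie the counterexamples cited above. Example 1 adapts the gap between sequential and classical Rademacher complexity (Rakhlin, Sridharan and Tewari, 2015). The number $\sqrt{2\pi}$ is the classical constant in Gaussian symmetrisation of *expectations* for *independent* data (Ledoux and Talagrand, 1991). Lemma 3 is the standard validity property of randomisation $p$-values.

**Notation.** $\|\cdot\|$ is the maximum norm, $|\cdot|_2$ is the Euclidean norm, and $a^\pm=\max(\pm a,0)$. For a union of intervals, $|\cdot|$ is total length. The upper $\alpha$ quantile of $V$ is $\inf\{v:\mathbb P(V>v)\le\alpha\}$, and $z$ is that of $|\mathcal N(0,1)|$.

**Organisation of the paper.** Section 2 gives the model, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Model

Consider a single equation with residual $\varepsilon_t(\theta)$ and a $k\times1$ vector of IVs $Z_t$. For the hybrid NKPC, the residual is inflation less a linear combination of a constant, the forcing variable, and future and lagged inflation. Under $H_0:\theta=\theta_0$, the scores
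$$X_t=Z_t\varepsilon_t(\theta_0),\qquad t=1,\dots,T,$$
are observed and have mean zero. Nothing is assumed about the first stage. All probabilities are computed under $H_0$, and both $k$ and the law of the data may change with $T$.

## 3 Methodology

### 3.1 The Sup Score Test

Divide the first $nb_T$ dates into $n=\lfloor T/b_T\rfloor$ consecutive blocks. Let $\hat A_i$ be the sum over block $i$ of $X_t-T^{-1}\sum_sX_s$. The statistic and its bootstrap version are
$$\mathcal R=\Big\|\frac1{\sqrt T}\sum_{t=1}^TX_t\Big\|,\qquad \mathcal L=\Big\|\frac1{\sqrt T}\sum_{i=1}^ne_i\hat A_i\Big\|,$$
where the $e_i$ are i.i.d. $\mathcal N(0,1)$. Let $c(\alpha)$ be the upper $\alpha$ quantile of $\mathcal L$ given the data. The original test rejects when $\mathcal R>c(\alpha)$.

**Assumption 1.** For constants $C\ge1$ and $\rho\in(0,1)$ not depending on $T$:

i. $X_t=\mathcal G(\dots,u_{t-1},u_t)$ with $u_t$ i.i.d., and $\mathbb EX_t=0$.

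ii. $\mathbb E|X_{tj}-X^*_{tj}|^4\le C\rho^t$ for all $j$ and $t\ge0$, where $X_t^*$ is obtained by replacing $(u_s)_{s\le0}$ with an independent copy.

iii. At least one coordinate of $X_t$ has long-run variance at least $1/C$.

iv. $b_T+\log k=o(T)$.

Parts i and ii are Dovì's dependence and moment conditions, with constants uniform in $T$. The case $t=0$ bounds the fourth moments. Part iii is weaker than the variance bound used in his proof, and part iv is much weaker than his rate conditions. Define
$$\varphi_T=\sqrt{1+\frac{\log(kT)}{b_T}},\qquad \kappa_T=\frac1z\sqrt{\frac{\log k}{b_T\log(1/\rho)}}.$$

### 3.2 Short Blocks under Rational Expectations

**Example 1.** *Let $k\ge T^3$, $b_T+\log k=o(T)$ and $\alpha,\delta\in(0,1)$. There are a constant $a=a(\alpha,\delta)>0$ and a sequence of processes with the following properties. Assumption 1 holds with $\rho=1/2$ and a universal $C$. The errors are i.i.d., each is independent of current and past IVs and past errors, and*
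$$\liminf_{T\to\infty}\mathbb P\big(\mathcal R>a\varphi_Tc(\alpha)\big)\ge1-\delta.$$
*This remains true if the IVs are scaled to have unit sample second moments.*

*Proof.* See Appendix A.

After a rare event, each IV in the example guesses the signs of the coming errors and stops at its first mistake. One IV is right for about $\log k$ periods. The bootstrap sees only the initial segments of this one run, and attributes to them a fluctuation of order $\sqrt{b_T\log k}$.

### 3.3 The Sharp Correction

**Theorem 1.** *Let Assumption 1 hold and let $0<\alpha\le0.15$.*

*(i) For each $\delta>0$ there is $K=K(\delta,C,\rho)$ such that $\limsup_T\mathbb P(\mathcal R>K\varphi_Tc(\alpha))\le\delta$.*

*(ii) If $b_T+\log T=o(\log k)$, then $\mathbb P(\mathcal R>(1+\delta)\kappa_Tc(\alpha))\to0$ for each $\delta>0$.*

*(iii) If $\log(kT)=o(b_T)$, then $\mathbb P(\mathcal R>\kappa\max\{c(\alpha),\lambda_T\})\to0$ for each $\kappa>\sqrt{2\pi}$ and each $\lambda_T\to\infty$. Hence $\lambda_T$ can be omitted if $c(\alpha)\to\infty$ in probability.*

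*Proof.* See Appendix B.

The proof redraws part of the innovations and follows the maximising IV into the new sample. If the new sample almost always produces a large value of some statistic, the observed sample is unlikely to produce a small one. Redrawing the blocks with negative multipliers turns this into a lower bound on $c(\alpha)$. For part (ii), a covering argument confines the long-range dependence of the maximising IV to about $\log k/\log(1/\rho)$ dates. All other dates contribute at a lower order.

**Theorem 2.** *Let $\alpha,\rho\in(0,1)$, $b_T+\log k=o(T)$ and $\log k/\log T\to\infty$. In each case below there is a sequence of processes satisfying Assumption 1 with this $\rho$ and a universal $C$.*

*(i) If $b_T=o(\log k)$, it can be chosen so that $\mathbb P(\mathcal R>(1-\delta)\kappa_Tc(\alpha))\to1$ for each $\delta>0$.*

*(ii) For any $b_T$, it can be chosen so that $(Z_t,\varepsilon_t)$ is i.i.d., $Z_t$ is independent of $\varepsilon_t$, $c(\alpha)\to\infty$ in probability, and $\mathbb P(\mathcal R>\kappa c(\alpha))\to1$ for each $\kappa<\sqrt{2\pi}$.*

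*Proof.* See Appendix C.

Take $k=\lfloor\exp(T^{1/20})\rfloor$ and $b_T=\lfloor T^{1/8}\rfloor$ in part (ii). These satisfy Dovì's rate conditions, and the process is of the type in his Example 1. His Theorem 1 therefore fails for triangular arrays, even with uniform constants. Here I read his Assumption 1.iv as a bound on absolute autocovariances. With the absolute value inside the expectation, as printed, it would exclude i.i.d. data.

## 4 Conclusion

For $k\ge T^3$, consider the class in Assumption 1 with $\rho\ge1/2$ and $C$ large. At levels up to 15%, a bounded multiple of the bootstrap critical value controls size exactly when $\log k/b_T$ is bounded. Restricting attention to RE with i.i.d. errors does not change this, so autocovariances alone cannot identify a safe block length. For superpolynomial $k$, no block length of order $o(T)$ brings the factor below $\sqrt{2\pi}$.

These are worst-case asymptotic statements, and they do not show that Dovì's empirical confidence sets undercover. I have not determined the exact constant when $b_T$ is proportional to $\log k$, or the exact short-block constant within the RE subclass.

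## A Proof of Example 1

Write $b=b_T$ in all appendices. Fix a large $N$, and put
$$D=\lfloor\log_2(k/T^2)\rfloor\asymp\log(kT),\qquad M=\sqrt{T/(Db)}.$$
Let $\varepsilon_t,\eta_t,h_t$ be independent i.i.d. sequences. The first two are uniform signs. The third equals each label $g\in\{1,\dots,T^2\}$ with probability $N/T^3$, and is zero otherwise. For each label $g$ and each $s\in\{\pm1\}^D$, set
$$Z_{t,(g,s)}=\eta_{t-1}+M\sum_{\ell=1}^Ds_\ell\,1\{h_{t-\ell}=g\}\prod_{r=1}^{\ell-1}1\{\varepsilon_{t-\ell+r}=s_r\}.$$
Repeat columns to obtain exactly $k$ IVs.

The scores are martingale differences with variance at least one. Including the factor $M$, the $\ell$th summand has $L^4$ norm at most $2^{-(\ell-1)/4}$. It involves innovations dated zero or earlier only if $\ell\ge t$. Assumption 1 follows with $\rho=1/2$.

Call $t$ a trigger if $h_t\ne0$. Let $E$ be the event that $[0,T-D]$ contains a trigger and no label is repeated in $(-D,T)$. Then $\mathbb P(E)\to1-e^{-N}$.

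Put $W=T^{-1/2}\sum_t\eta_{t-1}\varepsilon_t$, which is asymptotically standard normal. On $E$, an unused label gives the normalised score $W$. A triggered label with the correct $s$ gives $W+\sqrt{D/b}$. Thus
$$\max\{|W|,\tfrac12\sqrt{D/b}\}\le\mathcal R\le|W|+\sqrt{D/b}.$$

For a trigger $\tau$, let $V(\ell)$ be the sum of the multipliers attached to dates $\tau+1,\dots,\tau+\ell$. Dates outside $[1,nb]$ receive zero. The path $V$ linearly interpolates a Gaussian random walk with total variance at most $bD$. Doob's inequality gives $\mathbb E\max_{\ell\le D}V(\ell)^2\le4bD$.

The trigger's contribution to any uncentred bootstrap coordinate is zero, $MV(D)/\sqrt T$, or $M\{2V(\ell-1)-V(\ell)\}/\sqrt T$ for some $\ell$. The largest absolute contribution therefore has second moment at most 36. The expected number of triggers is at most $2N$. The $\eta$ term contributes a second moment of at most one, and centring contributes a conditional second moment of at most $(b/T)\mathcal R^2$. Hence
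$$\alpha\,\mathbb E[c(\alpha)^21_E]\le\mathbb E[\mathcal L^21_E]\le3(1+72N)+o(1).$$
Choose $N$ large and then $a$ small. Markov's inequality and the lower bound on $\mathcal R$ give the claim.

On $E$, every IV has sample second moment in $[1-D/T,4]$. Scaling the IVs therefore changes $\mathcal R/c(\alpha)$ by a bounded factor. ∎

## B Proof of Theorem 1

### B.1 Preliminaries

Constants in $\lesssim$ depend only on $C$ and $\rho$. I use four standard facts. For (F2) and (F3), see Ledoux and Talagrand (1991).

- **(F1)** (Anderson, 1955.) The norm of a centred Gaussian vector is stochastically increasing in its covariance matrix.
- **(F2)** The mean of such a norm is at most a universal multiple of its median. For fixed vectors $B_i$, Lévy's inequality gives $\mathbb P(\max_i|e_i|\|B_i\|>y)\le2\mathbb P(\|\sum e_iB_i\|>y)$.
- **(F3)** For independent uniform signs $\theta_i$, $\mathbb P(|\sum\theta_id_i|\ge|d|_2/2)\ge3/16$.
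- **(F4)** (Erdős, 1945.) Suppose $m$ numbers in a finite list exceed $y$ in absolute value. The sum over a uniformly random subset lies in a given closed interval of length $y$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le(1+m)^{-1/2}$.

Let $x_t^{(\ell)}=T^{-1/2}\mathbb E[X_t\mid u_{t-\ell+1},\dots,u_t]$. Jensen's inequality gives
$$\mathbb E|T^{-1/2}X_{tj}-x^{(\ell)}_{tj}|^4\le C\rho^\ell/T^2,\tag{B.1}$$
and shows that $\sqrt Tx_t^{(\ell)}$ inherits Assumption 1.ii. Decomposing into martingale differences by lag and applying Burkholder's inequality, as in Wu (2005), gives for non-random weights $w$
$$\Big(\mathbb E\Big|\sum_tw_tx^{(\ell)}_{tj}\Big|^4\Big)^{1/4}\lesssim|w|_2/\sqrt T.\tag{B.2}$$

Let $L\asymp\log(kT)$ be the least integer with $C\rho^L\le(kT)^{-12}$. Put $x_t=x_t^{(L)}$ and $\Delta=\sum_{t=1}^T\|T^{-1/2}X_t-x_t\|$, so that $\mathbb E\Delta\le T^{-2}$. With $B_i$ denoting the block sums of $x_t$, define
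$$R=\Big\|\sum_{t=1}^Tx_t\Big\|,\qquad R_0=\Big\|\sum_{i=1}^nB_i\Big\|,\qquad\hat\sigma=\max_j\Big(\sum_iB_{ij}^2\Big)^{1/2}.$$
Let $q$ be the conditional upper $0.155$ quantile of $\|\sum e_iB_i\|$, and $q_\beta$ its analogue for block length $\beta$. Then $|\mathcal R-R|\le\Delta$ and
$$\hat\sigma\le q\le c(\alpha)+3\sqrt{b/T}\,\mathcal R+500\Delta,\qquad\hat\sigma\le c(\alpha)/z+\sqrt{b/T}\,\mathcal R+\Delta.\tag{B.3}$$
The bounds on $\hat\sigma$ come from single coordinates. For the bound on $q$, centring changes the bootstrap norm by at most $(b/T)|\sum e_i|\mathcal R$, and truncation changes it by at most $\Delta$ in conditional mean. The three exceedance probabilities sum to at most $0.15+0.003+0.002$.

Moreover, $1/\hat\sigma=O_p(1)$. Take $j$ from Assumption 1.iii. Its autocovariances decay geometrically, so for some fixed $m$ a sum of $mb$ consecutive scores has variance at least $mb/(2C)$. A sum of $b$ scores then has variance at least $b/(2Cm)$. Thus $\sum_iB_{ij}^2$ has mean bounded away from zero. By (B.2) and $L$-dependence, its variance is $O((b+L)/T)\to0$.

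**Lemma 1.** *Let $3L\le\beta=o(T)$. If $W$ is distributed as a sum of at most $\beta$ consecutive $x_t$, then $\|W\|=o_p(1+q_\beta)$, whatever the joint law of $W$ and $q_\beta$.*

*Proof.* Fix $\delta>0$. Let $y$ be the upper $\delta$ quantile of $\|\sum_1^\beta x_t\|$.

For $\ell\le\beta-L$, the sums $W=\sum_1^\ell x_t$ and $W'=\sum_{\beta+1}^{\beta+\ell}x_t$ are independent, and
$$W-W'=\sum_1^\beta x_t-\sum_{\ell+1}^{\beta+\ell}x_t.$$
At the coordinate maximising $|W_j|$, (B.2) makes $W'_j$ of order $o_p(1)$. So $\|W\|\le2y+o_p(1)$ outside an event of probability $2\delta$. A longer sum splits into two such sums.

The odd-numbered blocks of length $\beta$ are independent, and each has norm at least $y$ with probability at least $\delta$. The number that do so diverges. By (F2), $\mathbb P(q_\beta\ge Ky)\to1$ for each $K$. Since $\delta$ is arbitrary, the claim follows. ∎

**Lemma 2.** *For every vector $a$, $\mathbb P(\sum e_i^+a_i\ge\sum a_i/\sqrt{2\pi})>0.158$.*

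*Proof.* Assume $|a|_2=1$. The event is $\{U+V\ge0\}$, where $U=\sum a_ie_i$ and $V=\sum a_i(|e_i|-\sqrt{2/\pi})$. Since $(U,V)$ and $(-U,V)$ have the same law, its probability is at least $(1-\mathbb P(E))/2$ with $E=\{V<-|U|\}$.

If $\mathbb P(E)\ge\mathbb P(|U|\le1)$, then
$$-\mathbb E[V1_E]\ge\mathbb E[|U|1\{|U|\le1\}]>0.31.$$
But $\mathbb EV=0$, so Cauchy–Schwarz bounds the left side by $\frac12\sqrt{1-2/\pi}<0.31$. Hence $\mathbb P(E)<0.683$. ∎

Let $u'$ be an independent copy of $u=(u_t)$. For a set of dates $A$, let $u^A$ equal $u'$ on $A$ and $u$ elsewhere.

**Lemma 3.** *Let $\omega$ be independent of $(u,u')$, let $A=A(\omega)$, and let $F$ be measurable. Put $p=\mathbb P(F(u^A,\omega)\le F(u,\omega)\mid u,\omega)$. Then $\mathbb P(p\le\delta)\le\delta$ and $\mathbb P(\mathbb E[p\mid u]\le\delta)\le4\delta$.*

*Proof.* Given $\omega$ and the innovations outside $A$, the two values of $F$ are i.i.d. The variable $p$ is their distribution function evaluated at one of them, which gives the first bound. If $\mathbb E[p\mid u]\le\delta$, then $\mathbb P(p\le2\delta\mid u)\ge1/2$. This gives the second. ∎

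### B.2 The Main Inequality

An *$h$-cell* is an interval $((i-1)h,ih]$ with $i$ an integer. The index $J$ below is always computed from $u$, even when an array is evaluated at $u^A$.

**Lemma 4.** *Let $y_{tj}$ and $y^0_{tj}$ be functions of $u$, with $j$ in a finite set, that vanish for $t\notin[1,T]$. Suppose $y^0_{tj}$ satisfies (B.2) and depends only on innovations dated in $(t-L_0,t]$. Let $J=J(u)$, let $G\to\infty$ be an integer, and let $\beta\ge3GL_0$. Assume that either $y=y^0$, or $L_0$ divides $\beta$ and*
$$\mathbb E\big[|y_{tJ}(u^A)-y^0_{tJ}(u^A)|\,\big|\,u\big]\le1/T\tag{B.4}$$
*for every $t$ and every union $A$ of $L_0$-cells, including $A=\emptyset$. Let $Q_s$ be the conditional upper $0.157$ quantile of*
$$F_s(u,e)=\max_j\Big|\sum_te_{\lceil(t-s)/\beta\rceil}y_{tj}\Big|.$$
*Given $\lambda_T\to\infty$, put $Y=\lambda_T+\max_j|\sum_ty_{tj}|$. There is a non-random shift $s=s_T\in\{0,3L_0,\dots,3(G-1)L_0\}$ such that*
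$$\Big|\sum_ty_{tJ}\Big|\le\sqrt{2\pi}\,Q_s+o_p(Y).$$

*Proof.* Adjoin the negatives of all coordinates, so that we may assume $S=\sum_ty^0_{tJ}(u)\ge0$. Since $\sum_ty_{tJ}=S+O_p(1)$, it suffices to bound $S$.

*Step 1: choice of shift.* For each shift $s$ define
$$A_s=\bigcup_i(s+i\beta-L_0,\ s+i\beta+L_0],\qquad\xi_s=S-\sum_ty^0_{tJ}(u^{A_s}).$$
No $L_0$ consecutive dates meet two of the sets $A_s$. Redrawing several of them therefore reduces $S$ by exactly the sum of their $\xi_s$. Given $u$, the $\xi_s$ are independent.

Let $\gamma=G^{-1/8}$. Let $m$ count the shifts with $|\xi_s|>\gamma Y$, and put $\nu=\mathbb E[m\mid u]$. Conditional independence gives
$$\mathbb E[(1+m)^{-1}\mid u]=\int_0^1\mathbb E[v^m\mid u]\,dv\le\int_0^1e^{-\nu(1-v)}dv\le1/\nu.$$

Apply Lemma 3 to $F=\max_j|\sum_ty_{tj}|$, with $A$ the union of the $A_s$ over a uniformly random set of shifts. Outside an event of vanishing probability, replacing $y$ by $y^0$ changes the $J$th sum at $u^A$ by at most $\lambda_T$. Then $F(u^A)\le F(u)$ forces the sum of the selected $\xi_s$ into $[S-Y,S+Y]$. Cover this interval by at most $3/\gamma$ intervals of length $\gamma Y$. By (F4) and Jensen's inequality,
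$$\mathbb E[p\mid u]\le\frac3{\gamma\sqrt\nu}+o_p(1).$$
Lemma 3 yields $\mathbb P(\nu>\sqrt G)\to0$, and hence $\mathbb E\nu/G\to0$. Some non-random $s$ therefore has $\mathbb P(|\xi_s|>\gamma Y)\to0$. Fix this shift.

*Step 2: two redraws agree.* Take a further independent copy $u''$. Let $a_i'$ and $a_i''$ be the sums of $y^0_{tJ}$ over block $(s+(i-1)\beta,s+i\beta]$ when the innovations in $A_s$ come from $u'$ and $u''$, respectively. By Step 1, both $\sum a_i'$ and $\sum a_i''$ equal $S+o_p(Y)$.

Split each block into its first $L_0$ dates and the remainder. The first parts use only redrawn innovations. Conditionally on $(u,e)$, (B.2) applies to them, so their totals with weights $1$ or $e_i^+$ are $O_p(1)$.

Each remainder uses only innovations dated in its own block. Given $u$, the differences $d_i$ between its two versions are thus independent and symmetric. Since $\sum d_i=o_p(Y)$ and $Y$ is a function of $u$, (F3) gives $|d|_2=o_p(Y)$. Chebyshev's inequality in $e$ then gives $\sum e_i^+d_i=o_p(Y)$. Consequently
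$$\sum e_i^+a_i'=\sum e_i^+a_i''+o_p(Y).$$

*Step 3: redrawing the negative blocks.* Let $A(e)$ be the union of $A_s$ and the blocks with $e_i<0$. At $u^{A(e)}$, a block with $e_i>0$ has sum $a_i'$. The other blocks use only $u'$, so their weighted total is $O_p(1)$ by (B.2). Replacing $y^0$ by $y$ costs $O_p(1)$ by (B.4).

Hence there is a non-random $\delta_T\to0$ such that
$$\mathbb P\big(F_s(u^{A(e)},e)<H\big)\to0,\qquad H=\sum e_i^+a_i''-\delta_TY.$$
The threshold $H$ does not involve $u'$. Apply Lemma 3 with $\omega=e$. On the event $F_s(u,e)<H$,
$$p\le\mathbb P\big(F_s(u^{A(e)},e)<H\mid u,u'',e\big)=o_p(1).$$
Therefore $\mathbb P(F_s(u,e)<H)\to0$.

Now condition on $(u,u'')$ and use Lemma 2. With probability tending to one, the inequality $F_s(u,e)\ge\sum a_i''/\sqrt{2\pi}-\delta_TY$ has conditional probability above $0.157$. Thus $Q_s\ge S/\sqrt{2\pi}-o_p(Y)$. ∎

### B.3 Parts (i) and (iii)

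If each of a set of new blocks is a signed sum of at most $m$ original blocks, each used at most once, Cauchy–Schwarz bounds its multiplier covariance by $m\sum B_iB_i'$. By (F1), its multiplier norm is stochastically at most $\sqrt m\|\sum e_iB_i\|$. Call this the *merging bound*.

*Part (i).* Take $L_0=b\lceil L/b\rceil$, so that $L_0/b\lesssim\varphi_T^2$. Lemma 1 with block length $3L_0$, the merging bound and $1/q=O_p(1)$ give
$$\mathcal R=R_0+o_p(\varphi_Tq).\tag{B.5}$$
Apply Lemma 4 with $y_t=y_t^0=x_t1\{1\le t\le nb\}$, $\beta=3GL_0$, $\lambda_T=\sqrt G$, and $J$ attaining $R_0$. Every shift is a multiple of $b$, so $Q_s\le\sqrt{\beta/b}\,q$. Thus $\mathcal R=O_p(\sqrt G\varphi_Tq)$.

This holds however slowly $G$ grows, so $\mathcal R=O_p(\varphi_Tq)$. Since $\varphi_T\sqrt{b/T}\to0$, (B.3) yields
$$q\le(1+o_p(1))c(\alpha),\qquad\hat\sigma\le(1+o_p(1))c(\alpha)/z.\tag{B.6}$$

Hence $\mathcal R/(\varphi_Tc(0.15))$ is tight along every sequence, or subsequence, satisfying Assumption 1. If no uniform $K$ existed, one could choose for each integer $K$ a violating process with $(b+\log k)/T\le1/K$ and $T$ increasing in $K$. This would contradict tightness. Finally, $c(\alpha)\ge c(0.15)$.

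*Part (iii).* Apply Lemma 4 with $y_t=y_t^0=x_t1\{1\le t\le T\}$, $L_0=L$, $\beta=b$, $G=\lfloor b/(3L)\rfloor$, and $J$ attaining $R$.

Let $(R^{(s)},q^{(s)})$ be the versions of $(R,q)$ computed from dates $s+1,\dots,s+T$. The sums defining $R^{(s)}$ and $R$ differ by two sums of at most $b$ consecutive terms. The multiplier sums defining $q^{(s)}$ and $Q_s$ differ by two such sums, each multiplied by one $e_i$. Lemma 1 and $0.157>0.155$ give
$$R^{(s)}\le R+o_p(1+q^{(s)}),\qquad Q_s\le q^{(s)}+o_p(1+q^{(s)}).$$
Therefore $R^{(s)}\le\sqrt{2\pi}\,q^{(s)}+o_p(\lambda_T+q^{(s)})$. The shift is non-random, so stationarity gives the same bound for $(R,q)$. Now use (B.6). ∎

### B.4 Part (ii)

Put $\ell_*=\log k/\log(1/\rho)$. For $r=1,\dots,G^6$ define
$$L_{\min}=b\lceil G^2(\log T)/b\rceil,\qquad L_r=G^{5(G^6-r)}L_{\min},\qquad h_r=3G^2L_r.$$
Let $G\to\infty$ so slowly that $h_1=o(\ell_*)$, and set $\bar\ell=(1+1/G)\ell_*$.

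**Lemma 5.** *Let $G\ge6$. Consider a finite family of intervals $W=(t_W-|W|,t_W]$ in which every disjoint subfamily has total length at most $\bar\ell$. Let $U_r$ be the union of the $h_r$-cells containing some $t_W$ with $|W|\ge L_r$. Then $|U_r|\le(1+5/G)\bar\ell$ for all but at most $12G^5$ values of $r$.*

*Proof.* It suffices to find one good scale among any $12G^5+1$ scales.

At scale $r$, call $W$ *long* if $|W|\ge Gh_r$ and *medium* if $L_r\le|W|<Gh_r$. Translate $U_r$ one cell to the right. The translated cells arising from long intervals lie in
$$E_r=\bigcup_{W\text{ long}}(t_W,\ t_W+2|W|/G],$$
and these sets increase with $r$.

Select an interval $W$ responsible for the rightmost point of $E_r$. Discard all points to the right of $t_W-|W|$, and repeat. The selected intervals are disjoint. They cover $E_r$ once each is extended to the right by $2|W|/G$. In particular, $|E_r|\le2\bar\ell$.

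Among the given scales there is therefore an $r_0$ followed by $6G^4$ scales over which $|E_r|$ grows by at most $\bar\ell/G$. Start from the disjoint family selected for $E_{r_0}$. At each of these following scales, add a maximal collection of medium intervals that keeps the family disjoint. At some scale $r$ the added length is at most $\bar\ell/(6G^4)$.

Every medium interval at this scale meets a member of the family. Its translated cell lies in that member extended to the right by $(G+2)h_r\le6G^3L_r$. Old members have length at least $G^5L_r$, so their extensions total at most $\bar\ell/G$. New members have length at least $L_r$, so theirs also total at most $\bar\ell/G$.

The family with its original extensions has length at most $(1+2/G)\bar\ell$, and $|E_r\setminus E_{r_0}|\le\bar\ell/G$. Adding the four bounds proves the lemma. ∎

*Locating the long-range dependence.* For $1\le t\le nb$ and $L_{\min}\le\ell\le L$, call $(t-\ell,t]$ *bad for $j$* if
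$$\mathbb E\big[|x^{(\ell)}_{tj}(u^A)-x^{(\ell-1)}_{tj}(u^A)|\,\big|\,u\big]>T^{-2}$$
for some union $A$ of $L_{\min}$-cells. This event depends only on innovations in the interval, and at most $2^{\ell/L_{\min}+2}$ choices of $A$ matter. By (B.1) and Markov's inequality, its probability is at most
$$2^{\ell/L_{\min}+2}\cdot16CT^6\rho^{\ell-1}\le T^{-3}\rho^{(1-1/(2G))\ell}$$
for large $T$. The inequality uses $\ell\ge L_{\min}\ge G^2\log T$.

There are at most $T^2$ intervals, and disjoint intervals give independent events. The probability that some $j$ has disjoint bad intervals of total length above $\bar\ell$ is thus at most
$$k\rho^{(1-1/(2G))\bar\ell}\big\{(1+T^{-3})^{T^2}-1\big\}\le e^{1/T}-1\to0.$$

Let $J$ attain $R_0$. Apply Lemma 5 to its bad intervals and average over the $G^6$ scales. For some non-random $r$, the set $U=U_r$ satisfies $|U|\le(1+5/G)\bar\ell$ with probability tending to one. Since $U$ is a union of original blocks, Cauchy–Schwarz gives
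$$\Big|\sum_{t\in U,\ t\le nb}x_{tJ}\Big|\le(1+o_p(1))\sqrt{\ell_*/b}\;\hat\sigma.\tag{B.7}$$

*The remaining dates.* Put $L_0=L_r$ and $\beta=3GL_0$, so that $h_r=G\beta$. Index coordinates by pairs $(j,U')$, where $U'$ is any union of at most $2\ell_*/h_r$ of the $h_r$-cells meeting $[1,nb]$. Set
$$y_{t,(j,U')}=x_{tj}1\{1\le t\le nb,\ t\notin U'\},$$
and define $y^0$ in the same way from $x^{(L_0)}$. Select the coordinate $(J,U)$, or an added zero coordinate if $U$ is too large.

For $t\notin U$, no interval ending at $t$ with length at least $L_0$ is bad for $J$. Summing over $L_0<\ell\le L$ verifies (B.4). Also, the largest coordinate sum of $y$ is at most $R_0+\sqrt{2\ell_*/b}\,\hat\sigma$ in absolute value. Lemma 4 with $\lambda_T=\sqrt{\ell_*/b}$ gives
$$\Big|\sum_{t\notin U,\ 1\le t\le nb}x_{tJ}\Big|\le\sqrt{2\pi}\,Q_s+o_p\big(R_0+\sqrt{\ell_*/b}\;q\big).\tag{B.8}$$

To bound $Q_s$, let $\Gamma_c$ be the sum of $e_{\lceil(t-s)/\beta\rceil}x_t$ over the dates of $[1,nb]$ in the $c$th $h_r$-cell. Cauchy–Schwarz and (F3), with independent signs $\theta_c$, give
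$$F_s\le\Big\|\sum_c\Gamma_c\Big\|+\sqrt{\frac{2\ell_*}{h_r}}\max_j\Big(\sum_c\Gamma_{cj}^2\Big)^{1/2}\lesssim\Big\|\sum_c\Gamma_c\Big\|+\sqrt{\frac{\ell_*}{h_r}}\;\mathbb E_\theta\Big\|\sum_c\theta_c\Gamma_c\Big\|.$$
For every fixed $\theta$, the merging bound and (F2) give $\mathbb E_e\|\sum\theta_c\Gamma_c\|\lesssim\sqrt{\beta/b}\,q$. By Markov's inequality,
$$Q_s\lesssim\sqrt{\frac{\ell_*}{h_r}\cdot\frac\beta b}\;q=G^{-1/2}\sqrt{\ell_*/b}\;q.$$

Add (B.7) and (B.8). Then use (B.5), (B.6) and $\varphi_T\asymp\sqrt{\ell_*/b}$ to obtain
$$\mathcal R\le(1+o_p(1))\sqrt{\ell_*/b}\;c(\alpha)/z=(1+o_p(1))\kappa_Tc(\alpha).\qquad∎$$

## C Proof of Theorem 2

All primitive sequences below are i.i.d. and mutually independent. The variables $\eta_t$ and $\eta_t'$ are uniform signs.

*Part (i).* Let the integer $N\to\infty$ so slowly that $N^3\log T=o(\log k)$ and $N\log k=o(T)$. Put
$$D=\Big\lfloor\frac{\log k-(4N^3+8)\log T}{\log(1/\rho)}\Big\rfloor\sim\ell_*.$$
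Let $h_t$ equal each $j\le k$ with probability $N/(Tk)$, and zero otherwise. Let $v_t$ be uniform on $\{2,\dots,N^3+1\}$. Define
$$X_{tj}=\eta_t+\sum_{\ell=0}^{D-1}1\{h_{t-\ell}=j\}\,\eta'_{t-\ell}T^{v_{t-\ell}}.$$
These are the scores of $Z_t=X_t\varepsilon_t$ when the $\varepsilon_t$ are independent uniform signs. They have mean zero and long-run variance at least one.

The $L^4$ norms of the $D$ summands total at most $T^{N^3+2}k^{-1/4}\le\rho^{D/4}$. For $t\ge D$, none of them uses an innovation dated zero or earlier. Assumption 1 therefore holds with $C=256$.

Each nonzero $h_t$ starts an episode of length $D$. With probability tending to one:

- between 1 and $2N$ episodes meet the sample;
- all of them lie inside $[1,nb]$;
- their exponents $v_t$ are distinct.

Let $M\ge T^2$ be the largest amplitude. The other episodes and the $\eta_t$ have total absolute mass at most $2NDM/T+T=o(M)$. Hence $\sqrt T\mathcal R=(1+o(1))MD$.

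In $\sqrt T\mathcal L$, these smaller terms contribute $o(M)$ in conditional mean. Centring contributes $O(\sqrt{b/T}\,MD)=o(M\sqrt{Db})$. The largest episode contributes a single centred Gaussian variable with variance at most $M^2Db$. Thus
$$\sqrt Tc(\alpha)\le(z+o(1))M\sqrt{Db},$$
and $\mathcal R\ge(1-o(1))\kappa_Tc(\alpha)$ on this event.

*Part (ii).* Let the integer $N\to\infty$ with $N\le T^{1/10}$, $T^{3N}\le k$ and $N^2b/T\to0$. Let $\xi_t$ be Bernoulli with mean $N/T$. For $j\le T^{3N}$, let $\zeta_{tj}$ be Bernoulli with mean $T^{-4/3}$. Set
$$\varepsilon_t=\eta_t+T^{1/5}(\xi_t-N/T),\qquad Z_{tj}=\eta_t'+T^{1/3}\zeta_{tj},$$
and repeat columns to obtain $k$ IVs. The scores are i.i.d. and centred, with variances at least one and universally bounded fourth moments.

Call $t$ an outlier if $\xi_t=1$. The following hold with probability tending to one.

- There are $(1+o(1))N$ outliers, and they lie in distinct blocks within $[1,nb]$.
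- Some $j$ has $\zeta_{tj}=1$ at every outlier, because $T^{3N}T^{-8N/3}\to\infty$.
- Every $j$ has $\sum_t\zeta_{tj}<10N$, because $T^{3N}(T\cdot T^{-4/3})^{10N}\to0$.

With $M=T^{8/15}$, write
$$X_{tj}=M\zeta_{tj}\xi_t+T^{1/3}\zeta_{tj}(\eta_t-NT^{-4/5})+\eta_t'\varepsilon_t.$$
Summed over $t$, with or without multipliers, the last two terms are $O_p(NT^{1/3}\sqrt{\log T}+\sqrt T)=o_p(M)$ uniformly in $j$. Hence $\sqrt T\mathcal R=(1+o_p(1))NM$.

Centring changes $\sqrt T\mathcal L$ by $o_p(NM)$. With sums taken over the blocks containing outliers, the law of large numbers gives
$$\sqrt T\mathcal L\le M\max\Big\{\sum e_i^+,\sum e_i^-\Big\}+o_p(NM)=\Big(\frac1{\sqrt{2\pi}}+o_p(1)\Big)NM.$$
It follows that $c(\alpha)\le(1/\sqrt{2\pi}+o_p(1))\mathcal R$.

Finally, the column that meets every outlier has a centred block sum equal to $(1+o_p(1))M$. Therefore $c(\alpha)\ge(z-o_p(1))M/\sqrt T\to\infty$. ∎
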